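\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\LL}{\mathcal{L}}

\title{On Achieving Leximin Fairness and Stability under\\ Ranked Valuations: Simpler Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Narang, Biswas and Narahari studied leximin optimal stable matchings of $n$ students to $m\le n$ colleges, where valuations are non-negative and additive and each side shares one strict ranking of the other. Their main theorem gives running time $O(mn)$ when the valuations are also \emph{isometric}, meaning that a student and a college value each other equally. We give a short, self-contained proof of this bound with a different algorithm. Every optimal complete matching obeys a one-line greedy rule. When the rule permits two choices, we follow both and read their leximin tuples side by side. No student is ever reassigned, and correctness follows from one loop invariant. This also settles the case of ties, on which the original pseudocode can fail. The bound extends to arbitrary capacities. For ranked valuations that need not be isometric, a dynamic program with standard matrix searching improves their $O(m^2n^2)$ bound to $O(mn^2)$.
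\end{abstract}

\section{Introduction}

A fair admissions process should look after the worst-off students and the worst-off colleges alike. Narang, Biswas and Narahari \cite{NBN} make this precise by asking for a stable matching that is \emph{leximin optimal}: it maximizes the smallest value of any agent, then the second smallest, and so on. Their algorithms FaSt and FaSt-Gen start from a full matching and repeatedly shift chains of students between colleges, looking ahead when a shift brings no immediate gain. This paper shows that it is easier to build the matching once, from the lowest ranked student upwards.

\subsubsection*{Motivating Example}
Number four students and two colleges from worst to best, and let student $i$ and college $j$ be worth $i+j-1$ to each other. Suppose that students $1$ and $2$ attend college $1$, which therefore has value $3$. If student $3$ joins them, she receives value $3$. If she goes to college $2$, then college $1$ is left with value $3$. Had these two numbers differed, the choice with the larger one would have been correct, whatever happened afterwards. Here they tie, and later entries must decide. The sorted values are $(1,2,3,5,5,6)$ for the first choice and $(1,2,3,4,5,9)$ for the second.

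\subsubsection*{Ranked Isometric Valuations}
Under common strict rankings and isometric valuations, such ties are the only difficulty. We handle them with one inequality: under the greedy rule, a college that has been left behind is worth at most twice its last student. This lets us merge competing partial matchings and keep their values sorted at constant cost.

\subsubsection*{Contributions}
Table \ref{tab:results} lists the results. The main one is a new proof of the $O(mn)$ bound of \cite[Theorem 1]{NBN}. It needs no demotion procedure, look-ahead routine or set of fixed agents, and it relies on no outside result.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Valuations} & \textbf{Capacities} & \textbf{Bound in \cite{NBN}} & \textbf{This paper}\\
\hline
Ranked + Isometric & None & $O(mn)$ & $O(mn)$ (Thm \ref{thm:main})\\
Ranked & Arbitrary & $O(m^2n^2)$ & $O(mn^2)$ (Thm \ref{thm:gen})\\
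Ranked + Isometric & Arbitrary & $O(mn)$ & $O(mn)$ (Thm \ref{thm:cap})\\
\hline
\end{tabular}
\caption{Running times for finding a leximin optimal stable matching}
\label{tab:results}
\end{table}

The original theorem is worded as a statement about FaSt. We prove the same guarantee, on the same instances, for a different algorithm. Some change is necessary: on the example above, the printed pseudocode of FaSt returns the worse of the two choices (Appendix \ref{sec:fast}).

\section{Preliminaries and Main Results}

This section fixes the model, credits earlier work and states our theorems.

\subsection{Definitions and Notation}
The students are $1,\dots,n$ and the colleges are $1,\dots,m$, where $m\le n$. Both sides are numbered \emph{from worst to best}, which reverses the order used in \cite{NBN}. Student $i$ has value $u_i(j)\ge0$ for college $j$, and college $j$ has value $v_j(i)\ge 0$ for student $i$. Valuations are always \emph{ranked}: each $u_i$ and each $v_j$ is strictly increasing. They are \emph{isometric} if $u_i(j)=v_j(i)$ for all $i,j$. We then call this number $a_{ij}$; it increases strictly in both indices.

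A matching is a sequence $\mu=(\mu_1,\dots,\mu_n)$, where $\mu_i$ is the college of student $i$, or $0$ if she is unmatched. College $j$ may receive at most $b_j\ge1$ students, and its value is the sum of its values for them. Unmatched agents have value $0$, and a student prefers any college to being unmatched. A matching is \emph{complete} if every agent on both sides is matched. Additions, subtractions and comparisons of values take unit time.

\begin{definition}[Stable Matching]
A student and a college \emph{block} $\mu$ if she prefers the college to her assignment and the college prefers her to one of its students. A matching with no such pair is \emph{stable}. As in \cite{NBN}, an empty seat does not create a blocking pair.
\end{definition}

\begin{definition}[Leximin Optimal]
We identify a multiset of numbers with its non-decreasing list and compare lists of equal length lexicographically. The \emph{leximin tuple} $\LL_\mu$ is the multiset of all $n+m$ values under $\mu$. A stable matching is \emph{(leximin) optimal} if no stable matching has a larger tuple.
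\end{definition}

We write $\uplus$ for the union of multisets and $A[t]$ for the $t$th smallest entry of $A$.

\begin{observation}\label{obs:cancel}
For multisets of equal size, $A>B$ exactly when the least number whose multiplicities differ occurs more often in $B$. Hence adding or cancelling a common multiset preserves a comparison, and inequalities can be added.
\end{observation}

\subsection{Related Work}

\subsubsection*{Fairness in Matching Problems}
Stability goes back to Gale and Shapley \cite{GS}. Our model and our target bounds come from \cite{NBN}, as do three ingredients that we prove afresh. Lemma \ref{lem:struct} restates their description of the stable matchings. Observation \ref{obs:later} combines their Observations 4 and 5. The comparison in our greedy rule is the one that FaSt makes. Their look-ahead also examines successive entries of a tuple, but only along trial transfers into one college. We instead keep all candidates that are tied so far, which is the folklore method for finding a lexicographically best path. What we add is the merging and counting that make this method run in time $O(mn)$ here.

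Faenza, Foussoul and He \cite{FFH} answer a different question from \cite{NBN}. They give a polynomial time algorithm for strict preferences when the number of colleges is fixed.

\subsubsection*{Fairness in Allocation Problems}
Under rankings, a stable matching cuts a line of students into intervals. Bil\`o et al.\ \cite{Bilo} and Yang \cite{Yang} compute leximin divisions of a line by dynamic programming, for identical valuations. Yang also shows, for additive identical valuations, that suitably chosen optimal cut points move monotonically as items arrive. Section \ref{sec:gen} uses a recurrence of the same kind. We accelerate it in the usual way, with a quadrangle inequality \cite{Yao} and the matrix search of Aggarwal et al.\ \cite{SMAWK}.

\subsection{Overview of Main Results}
Our main result is the guarantee of \cite[Theorem 1]{NBN}.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
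For ranked isometric valuations without capacity constraints, a leximin optimal stable matching can be found in time $O(mn)$.
\end{restatable}

The next result strengthens \cite[Theorem 2]{NBN}, whose algorithm takes time $O(m^2n^2)$.

\begin{restatable}{theorem}{thmgen}\label{thm:gen}
For ranked valuations and arbitrary capacities, a leximin optimal stable matching can be found in time $O(mn^2)$.
\end{restatable}

Like \cite{NBN}, we treat capacities for isometric valuations in an appendix.

\begin{restatable}{theorem}{thmcap}\label{thm:cap}
For ranked isometric valuations and arbitrary capacities, a leximin optimal stable matching can be found in time $O(mn)$.
\end{restatable}

\section{Algorithmic Results}

All three theorems start from the following description of stability.

\begin{lemma}\label{lem:struct}
Under ranked valuations, $\mu$ is stable if and only if $\mu_1\le\dots\le\mu_n$.
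\end{lemma}
\begin{proof}
Student $i$ and college $j$ block $\mu$ exactly when $j>\mu_i$ and $j=\mu_{i'}$ for some $i'<i$.
\end{proof}

\subsection{Leximin for Ranked Isometric Valuations}\label{sec:iso}

There are no capacities in this subsection. We assume $m\ge2$, since with one college it is optimal to match everyone.

It suffices to optimize over complete stable matchings. If $a_{11}>0$, these are exactly the stable matchings that give nobody value $0$. If $a_{11}=0$, every stable matching gives value $0$ to student $1$ or to college $1$, and leaving only college $1$ unmatched produces just one zero. So an optimal matching leaves at most one agent unmatched, namely student $1$ or college $1$. We then solve the given instance and the two obtained by deleting one of these agents, skipping any that has no complete matching, and take the best answer.

For the rest of this subsection, \emph{optimal} means best among complete stable matchings. By Lemma \ref{lem:struct}, these are the sequences that rise from $1$ to $m$ in steps of $0$ or $1$.

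A \emph{prefix} is an initial segment $x=(x_1,\dots,x_i)$ of such a sequence. It \emph{ends at} $(i,j)$, where $j=x_i$. Its \emph{load} $\ell(x)$ is the value of college $j$ so far. Its \emph{record} $R(x)$ is the multiset of values of students $1,\dots,i$ and colleges $1,\dots,j-1$; these can no longer change. Since $a_{ij}$ increases in both indices, and a college is worth at least as much as each of its students, we have the following.

\begin{observation}\label{obs:later}
If $x$ ends at $(i,j)$, then in every completion of $x$, all values outside $R(x)$ are at least $a_{ij}$.
\end{observation}

Student $i+1$ either \emph{stays} at college $j$ or \emph{moves up} to college $j+1$. A choice is \emph{possible} if it yields a prefix.

\begin{definition}[Greedy Rule]
When both choices are possible, student $i+1$ stays if $\ell(x)<a_{i+1,j}$ and moves up if $\ell(x)>a_{i+1,j}$. In the case of equality, called a \emph{tie}, she may do either. A prefix is \emph{greedy} if all its steps obey this rule.
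\end{definition}

\begin{lemma}\label{lem:greedy}
Every optimal matching is greedy.
\end{lemma}
\begin{proof}
By Observation \ref{obs:cancel}, completions of $x$ can be compared by their values outside $R(x)$. If student $i+1$ stays, the least of these values is $a_{i+1,j}$. If she moves up, one of them is $\ell(x)$ and the others exceed $a_{i+1,j}$. So, except at a tie, every completion making the prescribed choice beats every completion making the other.
\end{proof}

If no tie occurs, this already solves the problem in one pass. Two more facts take care of ties.

\begin{lemma}\label{lem:double}
If $x$ is greedy and $x_{i-1}=x_i=j$ are its last two terms, then $\ell(x)$ exceeds the value of every college $k<j$.
\end{lemma}
\begin{proof}
Let $r$ be the last student of college $k$. Unless she is alone there, she stayed although moving up was possible, so the other students of $k$ are worth at most $a_{rk}$ in total. Thus college $k$ has value at most $2a_{rk}<a_{i-1,j}+a_{ij}\le\ell(x)$.
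\end{proof}

Two prefixes are \emph{similar} if they have the same length and the same last two terms, with the convention $x_0=0$. The \emph{score} of $x$ is the sorted list $R(x)$ followed by $\ell(x)$. Scores are compared lexicographically.

\begin{lemma}\label{lem:merge}
Let $x$ and $y$ be similar greedy prefixes, where the score of $x$ is at least that of $y$. Then $\LL_{xz}\ge\LL_{yz}$ for every completion $yz$ of $y$.
\end{lemma}
\begin{proof}
The continuation $z$ adds the same amount $\delta\ge0$ to both loads, and it gives the same values to all later students and colleges. So we need
\[
R(x)\uplus\{\ell(x)+\delta\}\ \ge\ R(y)\uplus\{\ell(y)+\delta\}.
\]
If the last two terms differ, the loads are equal and Observation \ref{obs:cancel} applies. If they agree, each load is at least every entry of its record, by Lemma \ref{lem:double}. Both sides are then sorted as written, and they compare as the scores do.
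\end{proof}

\subsubsection*{Race: An Algorithm that Reads Tuples Side by Side}
For $x$ ending at $(i,j)$, let $p(x)$ be the first position of $a_{ij}$ in $R(x)$. By Observation \ref{obs:later}, the first $p(x)$ entries of $R(x)$ are also the first entries of the record of every extension of $x$, and of the tuple of every completion. Extending $x$ strictly increases $p(x)$. We therefore read one entry per round, and extend $x$ only in round $p(x)$. In that round we call $x$ \emph{ready}.

\begin{algorithm}[ht]
\KwIn{Ranked isometric valuations $(a_{ij})$}
\KwOut{An optimal complete stable matching}
$X\gets\{(1)\}$\;
\For{$t=1,2,\dots$}{
\textbf{Read:} keep only the prefixes $x\in X$ with the largest $R(x)[t]$\;
\textbf{Merge:} from each class of similar ready prefixes, keep only one of largest score\;
\lIf{the value just read is $a_{nm}$}{\Return a member of $X$ with the largest tuple}
\textbf{Extend:} replace each ready prefix by its greedy one-student extensions\;
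}
\caption{Race}\label{alg:race}
\end{algorithm}

\thmmain*

\begin{proof}
\textbf{Correctness:} Let $\LL^*$ be the optimal tuple. The invariant at the start of round $t$ is:
\begin{quote}
every $x\in X$ is greedy, has $p(x)\ge t$, and has a record that agrees with $\LL^*$ before position $t$; and some $x\in X$ has an optimal completion.
\end{quote}
It holds for $t=1$. In round $t$, the first $t$ entries of each record begin the tuple of a completion. Hence $R(x)[t]\le\LL^*[t]$, with equality if $x$ has an optimal completion. So Read keeps such a prefix, and all survivors agree with $\LL^*$ through position $t$. Merge keeps such a prefix by Lemma \ref{lem:merge}, and Extend does so by Lemma \ref{lem:greedy}. After Extend, every prefix has $p(x)>t$, which restores the invariant.

Since $t\le p(x)\le n+m$, the algorithm stops. At that point, a survivor ending at $(i,j)$ has $a_{nm}=R(x)[t]\le a_{ij}$, so it is complete and ready. Thus at most two matchings remain, and one of them is optimal.

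\smallskip
\noindent\textbf{Time Complexity:} If a ready prefix ending at $(i,j)$ survives Read in round $t$, then $t$ is the first position of $a_{ij}$ in $\LL^*$. All such prefixes therefore meet in the same Merge, which keeps at most two of them. Hence only $O(mn)$ prefixes are ever created.

A prefix stores its end $(i,j)$, its load, a pointer to its parent, and a sorted queue of the unread college values in its record. If the head of the queue is below $a_{ij}$, Read removes and uses it. Otherwise Read uses $a_{ij}$, and the prefix is ready.

An extension inherits the queue, and moving up inserts $\ell(x)$ into it. If college $j$ has two or more students, $\ell(x)$ belongs at the back, by Lemma \ref{lem:double}. Otherwise $\ell(x)=a_{ij}$ is the value just read, and it belongs at the front.

The queue has to be copied only at a tie. There $\ell(x)=a_{i+1,j}>a_{ij}$, so college $j$ has at least two students, and Lemma \ref{lem:double} puts every queued value below $a_{i+1,j}$. Both extensions must remove these entries before becoming ready, so neither copies them again. Hence only $O(mn)$ queue entries are ever created.

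Each reading uses up a queue entry or makes a prefix ready. Merge finds similar prefixes by table lookup. They have read the same values, so it compares only their queues, which have equal length, and then their loads. We charge this work to the discarded prefix and its queue. The final comparison takes time $O(n)$, so the total is $O(mn)$.
\end{proof}

\subsection{General Ranked Valuations}\label{sec:gen}

We now drop isometry, allow capacities, and optimize over all stable matchings, complete or not. Let $F_j(r)$ be the best tuple of a stable matching of students $1,\dots,r$ to colleges $1,\dots,j$. Then $F_0(r)$ consists of $r$ zeros. By Lemma \ref{lem:struct}, college $j$ receives a possibly empty interval $k+1,\dots,r$ of students. So, by Observation \ref{obs:cancel}, $F_j(r)$ is the largest of the multisets
\[
M(r,k)=F_{j-1}(k)\uplus\{u_i(j):k<i\le r\}\uplus\Big\{\sum_{k<i\le r}v_j(i)\Big\},
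\qquad \max(0,r-b_j)\le k\le r .
\]

\begin{lemma}\label{lem:monge}
Let $0\le k<k'\le r<r'\le\min(n,k+b_j)$. If $M(r,k)<M(r,k')$, then $M(r',k)<M(r',k')$.
\end{lemma}
\begin{proof}
Write the hypothesis as $A\uplus\{\alpha\}<B\uplus\{\beta\}$, where $\alpha\ge\beta$ are the two values of college $j$. Passing to $r'$ adds the same student values to both sides, and raises $\alpha$ and $\beta$ by the same $\delta\ge0$. We have $\{\beta,\alpha+\delta\}\le\{\alpha,\beta+\delta\}$, since either these multisets are equal or $\beta$ is strictly the least of the four numbers. Adding the two inequalities and cancelling $\{\alpha,\beta\}$ gives $A\uplus\{\alpha+\delta\}<B\uplus\{\beta+\delta\}$.
\end{proof}

We use the following result of Aggarwal et al.\ \cite{SMAWK}. Suppose an $N\times N$ matrix over a totally ordered set is \emph{totally monotone}: whenever $r<r'$ and $k<k'$, the inequality $M(r,k)<M(r,k')$ implies $M(r',k)<M(r',k')$. Then the leftmost maxima of all rows can be found with $O(N)$ comparisons of entries and $O(N)$ further time.

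\thmgen*

\begin{proof}
Fix $j$, and extend $M$ to all $0\le r,k\le n$. Put $M(r,k)=-\infty$ for $k>r$ and $M(r,k)=\bot_k$ for $k<r-b_j$, where $-\infty<\bot_0<\bot_1<\cdots$ are symbols below every multiset. The maximum of row $r$ is still $F_j(r)$.

This matrix is totally monotone. Indeed, let $r<r'$, $k<k'$ and $M(r,k)<M(r,k')$, so that $k'\le r$. If $k<r'-b_j$, then $M(r',k)=\bot_k$, while $M(r',k')$ is $\bot_{k'}$ or a multiset. Otherwise Lemma \ref{lem:monge} applies.

Sort the students once by $u_i(j)$. An entry can then be written in sorted order in time $O(n)$, by filtering this list and merging it with $F_{j-1}(k)$ and the college's value. So all the $F_j(r)$ are found in time $O(n^2)$. We do this for $j=1,\dots,m$ and trace the maximizing indices back from $F_m(n)$.
\end{proof}

\section{Conclusion and Future Work}

For ranked isometric valuations, a greedy rule determines the optimal complete matching up to ties, and reading the tied candidates side by side resolves them in time $O(mn)$. For general ranked valuations, one recurrence gives time $O(mn^2)$. In the absence of ties, the greedy rule inspects only $O(n)$ values. It would be interesting to know whether ties force any algorithm to inspect many more, and whether the general ranked case admits a nearly linear time algorithm.

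\appendix

\section{Capacity Constrained Settings}\label{sec:cap}

This appendix extends Race to arbitrary capacities. Theorems \ref{thm:main} and \ref{thm:gen} do not depend on it.

\subsection{Reduction to Complete Matchings}
If $\sum_j b_j<n$, the unique stable matching that fills every college has fewer zeros than any other, so it is optimal. Otherwise complete stable matchings exist, and we may again assume $m\ge2$. The reduction of Section \ref{sec:iso} then applies, unless $a_{11}=0$ and neither smaller instance has a complete matching.

In that case $n=m$ and $b_2=\dots=b_m=1$, and we claim that $\mu=(1,2,\dots,m)$ is optimal. Its tuple has two zeros, and its other entries are at least $a_{22}$. Any other stable matching leaves a college empty. It also gives student $1$ value $0$, because colleges $2,\dots,m$ cannot hold all the students. To beat $\mu$, it must give all remaining agents positive values. If the empty college is college $1$, its tuple then equals $\LL_\mu$. If not, student $2$ attends college $1$ and has value $a_{21}<a_{22}$, so its tuple is smaller.

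\subsection{Ranked Isometric Valuations}
Prefixes and optimality now refer to complete stable matchings that respect the capacities. Put $e_j=n-\sum_{k>j}b_k$. After a prefix ending at $(i,j)$, staying is possible exactly when college $j$ is not full and $n-i>m-j$. Moving up is possible exactly when $j<m$ and $i\ge e_j$. Observation \ref{obs:later} and Lemma \ref{lem:greedy} hold with the same proofs.

Call a prefix ending at $(i,j)$ \emph{tight} if the last student of some college $k<j$ is $e_k$. Every college after $k$ must then be filled, so a tight prefix has a unique completion. In a prefix that is not tight, the last student $r$ of each college $k<j$ satisfies $r-1\ge e_k$. If she stayed, moving up was possible for her, so Lemma \ref{lem:double} holds for these prefixes.

We now require similar prefixes to be both tight or both not tight. If they are tight, or if their last two terms differ, they give college $j$ the same students, and Lemma \ref{lem:merge} holds. Call the remaining prefixes \emph{loose}: they are not tight, and they give college $j$ at least two students. Among loose prefixes, a larger load also means fewer free seats, so we use a weaker comparison.

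\begin{lemma}\label{lem:loose}
If $x$ and $y$ are similar loose greedy prefixes with $R(x)>R(y)$, then $y$ has no optimal completion.
\end{lemma}
\begin{proof}
Let both end at $(i,j)$. As $x\ne y$, we have $j\ge2$ and so $a_{i-1,j}>0$. Together with Lemma \ref{lem:double}, this shows that $\ell(y)$ exceeds every entry of $R(y)$.

Suppose that $yz$ is optimal. If $xz$ respects the capacities, the proof of Lemma \ref{lem:merge} shows that it is strictly better, a contradiction. Otherwise $\ell(x)>\ell(y)$, and following $z$ from $x$ fills college $j$ at some student $r\ge i$, while $yz$ also gives student $r+1$ to $j$. Since $x$ has a completion, $j<m$ and $r\ge e_j$. So student $r+1$ could have moved up in $yz$, and Lemma \ref{lem:greedy} gives $a_{r+1,j}\ge\ell(y)$.

Complete $x$ in any way that ends college $j$ at student $r$; this is possible because $e_j\le r<n-(m-j)$. This matching and $yz$ give the same values to students $i+1,\dots,r$. All their other values outside the records are at least $\ell(y)$. The least number whose multiplicities in $R(x)$ and $R(y)$ differ lies in $R(y)$, so it is below $\ell(y)$. It therefore also decides between the two matchings, against $yz$, which is again a contradiction.
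\end{proof}

\thmcap*

\begin{proof}
We change Race only on loose prefixes. Among similar ready ones, Merge discards those whose record is not largest, as Lemma \ref{lem:loose} permits. It keeps the rest as a \emph{bundle}: a list, ordered by the first student of college $j$, whose members share one queue and are read together. Later members have smaller loads and more free seats.

To extend a bundle ending at $(i,j)$, let $x$ be its first member, and let $x'$ be its first member in which college $j$ is not full.
\begin{enumerate}
\item If the greedy rule allows moving up from $x$, create that one extension.
\item If $x'$ exists and the rule allows staying after $x'$, extend $x'$ and all later members by staying. These extensions are all greedy.
\end{enumerate}

\noindent\textbf{Correctness:} Suppose that a member $y$ has an optimal completion. If student $i+1$ moves up in it, the same continuation of $x$ is feasible and at least as good. By Lemma \ref{lem:greedy}, the first step then creates a prefix of an optimal matching.

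If she stays, then $y$ is $x'$ or a later member, and staying is possible after $x'$. Were it forbidden by the rule, moving up from $x'$ would be possible and would make all values outside the common record exceed $a_{i+1,j}$. This would beat the completion of $y$. So the second step extends $y$. The invariant of Theorem \ref{thm:main} is thus preserved. When the algorithm returns, the best member of a bundle is its first.

\smallskip
\noindent\textbf{Time Complexity:} As before, each of the $O(mn)$ similarity classes is extended at most once. The loose prefixes ending at $(i,j)$ therefore have at most two sources. One is the bundle ending at $(i-1,j)$, and the other is a single prefix in which student $i-1$ opened college $j$. If the records are equal, the second is appended to the first. In particular, the members of a bundle open college $j$ at different students, so $x'$ is the first or second member.

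A member stores only a pointer to the prefix at which it opened college $j$, and its load is obtained from partial sums of column $j$. So, apart from queue operations, a bundle is merged or extended in constant time.

A bundle's queue is copied only when both steps apply. Then moving up is possible and staying after $x'$ is allowed, so $a_{i+1,j}\ge\ell(x')$. By Lemma \ref{lem:double}, this exceeds every queued value, and the earlier bound on copying holds. Prefixes that are not loose have no ties.

Finally, when a student moves up from a tight prefix, we insert the load by scanning the queue in time $O(m)$. This happens only at the ends $(e_j,j)$, so it costs $O(m^2)$ in all. The total remains $O(mn)$.
\end{proof}

\section{Ties in FaSt}\label{sec:fast}

In the notation of \cite{NBN}, where index $1$ is best, our motivating example has $n=4$, $m=2$ and $V_{ij}=7-i-j$. FaSt \cite[Algorithm 2]{NBN} starts with $\mu(c_2)=\{s_4\}$ and demotes $s_3$, reaching the tuple $\LL=(1,2,3,4,5,9)$. For $i=2$ it finds $V_{22}=v_2(\mu)=3$ and enters the look-ahead with $k=2$ and $t=4$. Neither $V_{22}>\LL[4]$ nor $V_{22}<v_2(\mu)$ holds, so $s_2$ is demoted only in the tentative matching $\mu'$. The inner loop then ends, $j$ drops to $1$, and $\mu$ is returned. The discarded matching $\mu'$ is stable and has the larger tuple $(1,2,3,5,5,6)$.

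On the same instance, Race creates $(1,1,1)$ and $(1,1,2)$ at the tie. Both read $3$ in round $3$, and the first is extended to $(1,1,1,2)$. In round $4$ this prefix reads $5$ while $(1,1,2)$ reads $4$, so the optimal matching is returned.

\end{document}
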